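\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\VAW}{\operatorname{VAW}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Narrow but Hard to Find: ETH-Tight Bounds on Vertex Ordering\\ for Compact Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of vertex order for the compact decision diagram (DD) that Cooper and Castro introduced for binary polynomial optimization (BPO). The smallest width over all orders is the valid-antichain width (VAW) of the hypergraph, and BPO is polynomially solvable once an order of polynomial width is known. We determine how hard it is to find such an order. Let $N$ be the number of vertices plus hyperedges. For every constant $K\ge1$, it is NP-hard to distinguish $\VAW\le N$ from $\VAW>N^K$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm builds a compact DD for every hypergraph that has one of linear width. Conversely, for every integer $K\ge1$ we compute an order of width $\VAW^{O(K)}$ in time $2^{O(N^{1/K}\log^2N\log\VAW)}$. For hypergraphs with $\VAW\le N$, and under the Exponential Time Hypothesis (ETH), this trade-off is optimal up to the constants multiplying $K$: (i) width $N^K$, for a large constant $K$, takes time $2^{N^{\Theta(1/K)}}$, and (ii) the best width that can be guaranteed in quasi-polynomial time is $N^{\Theta(\log N/\log\log N)}$.
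\end{abstract}

\section{Introduction}\label{sec:intro}

In binary polynomial optimization (BPO), a multilinear polynomial is minimized over the 0/1 cube. Its variables and nonlinear monomials form a hypergraph $G=(V,E)$, and the problem reads
\begin{equation}\label{eq:bpo}
\min\Big\{\sum_{v\in V}c_vz_v+\sum_{e\in E}c_ez_e:\ z\in\{0,1\}^{V\cup E},\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
\end{equation}
The convex hull of the feasible set is the multilinear polytope $MP_G$~\cite{DK}. We assume that $E\neq\emptyset$ and that all hyperedges have at least two vertices. We write $N=|V|+|E|$, take logarithms in base two, and call a running time quasi-polynomial if it is $2^{(\log N)^{O(1)}}$.

Cooper and Castro~\cite{CC} encode this feasible set by a \emph{compact decision diagram} (DD). It reads the vertices in a fixed order and remembers which unfinished monomials can still equal one. The diagram gives an extended formulation of $MP_G$ and a separation routine, both of size polynomial in that of the diagram. Its smallest width over all orders is the \emph{valid-antichain width} $\VAW(G)$, and the hypergraphs of polynomial VAW are presented in~\cite{CC} as a new polynomially solvable class.

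Theorem~1 of~\cite{CC} shows that a small diagram exists for these hypergraphs. To build it, one needs the order. Good orders are given there for flowers and cycles, but not for the whole class. The natural way to complete the result would be an algorithm that finds an order of polynomial width whenever one exists. Any loss in the degree of the polynomial would be acceptable for this purpose.

We show that no such algorithm runs in polynomial time unless $\mathrm P=\mathrm{NP}$, and we determine what is possible with more time. Theorem~\ref{thm:lower} gives the lower bounds. Theorem~\ref{thm:upper} gives an algorithm for arbitrary hypergraphs that matches them. Table~\ref{tab:summary} summarizes the two results for hypergraphs of linear VAW. In particular, polynomial width is NP-hard to attain, and yet it can be attained in time $2^{O(N^\varepsilon)}$ for every $\varepsilon>0$.

\begin{table}[h]
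\centering
\caption{Width that a deterministic algorithm can guarantee when $\VAW(G)\le N$.}\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
Running time & Attainable & Not attainable & Assuming\\
\midrule
polynomial & -- & $N^K$, any constant $K$ & $\mathrm P\ne\mathrm{NP}$\\
quasi-polynomial & $N^{O(\log N/\log\log N)}$ & $N^{o(\log N/\log\log N)}$ & ETH\\
$2^{O(N^\varepsilon)}$, small fixed $\varepsilon$ & $N^{O(1/\varepsilon)}$ & $N^{\delta/\varepsilon}$, absolute $\delta>0$ & ETH\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds concern the construction of the compact DD. They do not say that problem~\eqref{eq:bpo} is hard on this class. Indeed, our algorithm solves it in quasi-polynomial time without being given an order.

The paper proceeds as follows. Section~\ref{sec:prelim} recalls the compact DD and discusses earlier work. Section~\ref{sec:lower} constructs the hard hypergraphs. Section~\ref{sec:upper} develops the ordering algorithm, and Section~\ref{sec:conclusions} closes with limitations and open questions.

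\section{Compact DDs and existing width results}\label{sec:prelim}

This section expresses the width of a layer through the incidence graph of $G$, and then compares our results with what is known.

\subsection{States and unions of neighborhoods}

Let $\sigma=(v_1,\dots,v_{|V|})$ be a vertex order with prefixes $U_i=\{v_1,\dots,v_i\}$. A hyperedge is \emph{active} at $U_i$ if it meets $U_i$ without being contained in it. The \emph{state} of a 0/1 assignment to $U_i$ is the set of active hyperedges that contain no vertex of value zero. The compact DD has one node for each prefix and each state, and is built layer by layer in time polynomial in $N$ and its size. Its width $W(\sigma)$ is the largest number of states of a prefix, and $\VAW(G)=\min_\sigma W(\sigma)$. By~\cite[Lemma~1]{CC}, this agrees with the original definition through valid antichains. Our assumptions on $E$ give $\VAW(G)\ge2$.

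The \emph{incidence graph} has node set $V\cup E$ and an edge $(v,e)$, called an \emph{incidence}, whenever $v\in e$. Let $\Gamma(Z)$ be the neighborhood of a node set $Z$. For $X\subseteq V$ and $F\subseteq E$, define
\[
\nu(X,F)=\big|\{\Gamma(Z)\cap F:\ Z\subseteq X\}\big|.
\]
For arbitrary node sets, $\nu(S,S')$ stands for $\nu(S\cap V,S'\cap E)$. Incidences $(u_1,e_1),\dots,(u_h,e_h)$ form an \emph{induced matching} if $u_i\notin e_j$ for all $i\ne j$. The next lemma collects standard properties of this count (compare~\cite{BTV}).

\begin{lemma}\label{lem:nu}
Let $X\subseteq V$ and $F\subseteq E$.
\begin{itemize}
\item[(a)] $\nu(X,F)=|\{\Gamma(Z)\cap X: Z\subseteq F\}|$.
\item[(b)] In each argument, $\nu$ is monotone and submultiplicative under unions. Adding one node to an argument at most doubles $\nu$.
\item[(c)] If there is an induced matching of size $h$ between $X$ and $F$, then $\nu(X,F)\ge2^h$.
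\item[(d)] A prefix $U$ has exactly $\nu(U,\{e\in E:e\not\subseteq U\})$ states.
\end{itemize}
\end{lemma}

\begin{proof}
A maximal independent set of the bipartite graph on $X\cup F$ is determined by its part in $F$, and the possible parts are the sets $F\setminus\Gamma(Z)$ with $Z\subseteq X$. So $\nu(X,F)$ counts the maximal independent sets, and (a) follows by symmetry. Part (b) is immediate for the first argument, and (a) transfers it to the second. In (c), distinct sets of matched vertices have distinct neighborhoods in $F$. For (d), the assignment with zero set $Z\subseteq U$ has as its state the active hyperedges outside $\Gamma(Z)$, and hyperedges disjoint from $U$ never lie in $\Gamma(Z)$.
\end{proof}

The sets counted by $\nu(X,F)$ can be listed by adding the vertices of $X$ one at a time. Hence we can test whether $\nu(X,F)\le2^\beta$ in time polynomial in $|X|+|F|$ and $2^\beta$.

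\subsection{Earlier work on finding orders}

\paragraph{Pathwidth.} For ordinary graphs, $\log\VAW$ is the pathwidth~\cite[Corollary~1]{CC}. The strongest earlier lower bound that we know for VAW comes from this identity: Bonnet~\cite{Bonnet} proves that pathwidth is NP-hard to approximate within any constant factor, which was previously known under the Small Set Expansion Hypothesis~\cite{WAPL}. This does not reach the class considered here. A graph of polynomial VAW has pathwidth $O(\log N)$, so an optimal order for it can be found in quasi-polynomial time~\cite{BK,Furer}. The instances of Theorem~\ref{thm:lower}(a) therefore cannot be graphs, unless all of NP can be solved in quasi-polynomial time. Likewise, approximation algorithms for pathwidth~\cite{BGHK,BKS} do not give Theorem~\ref{thm:upper}, since $\log\VAW$ can be far smaller than the pathwidth when hyperedges are large.

\paragraph{Other parameters that count unions.} The function $\nu$ also underlies boolean-width~\cite{BTV}, PS-width~\cite{STV}, and the elimination method of Boros for BPO~\cite{Boros}. Hardness results for boolean-width and the related mim-width appear in~\cite{SV,BBD,Bonnet}. Applied to an incidence graph, these width parameters may place a hyperedge anywhere in the decomposition. In the compact DD, a hyperedge is finished only after all its vertices. Both of our proofs depend on this precedence rule.

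\paragraph{Ordered binary decision diagrams.} Sieling~\cite{Sieling} shows that the minimum size of an ordered binary decision diagram is NP-hard to approximate within any constant factor. There the input is itself a diagram, so an order of polynomial width is available from the start. In our setting, the difficulty is to find any such order.

\section{Hypergraphs that hide their good orders}\label{sec:lower}

This section proves the lower bounds. We first translate the ordering problem into one about intervals. We then encode a formula so that unsatisfiability forces one unwanted overlap, and we amplify this overlap by substituting the construction into itself. Recursive substitution is a familiar way to amplify a gap; see Kasperski and Zieli\'nski~\cite{KZ} for its use in min--max network problems.

\subsection{From interval layouts to compact DDs}

Let $D$ be a digraph without loops. We call its nodes \emph{elements} and write $|D|$ for their number. Two elements are \emph{adjacent} if an arc joins them in at least one direction. A \emph{layout} of $D$ gives each element $a$ a nonempty closed interval $[\lo(a),\hi(a)]$ such that
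\[
a\to b\quad\Longrightarrow\quad \lo(a)\le\hi(b).
\]
This is the interval form of a directed path decomposition~\cite{Barat}. An arc $a\to b$ is \emph{live} at $\tau\in\mathbb R$ if $\lo(a)\le\tau\le\hi(b)$. For a set $Z$ of elements, $\Out_\tau(Z)$ is the set of heads of live arcs with tail in $Z$. We measure a layout at $\tau$ in two ways:
\begin{itemize}
\item $\alpha(\tau)$ is the largest number of pairwise nonadjacent elements whose intervals contain $\tau$;
\item $\kappa(\tau)$ is the number of distinct sets $\Out_\tau(Z)$.
\end{itemize}

For an integer $s\ge2$, the hypergraph $G(D,s)$ has a block $V_a$ of $s+1$ vertices for each element $a$. The \emph{hyperedges of $a$} are
\[
e_{a,uv}=\{u,v\}\cup\bigcup_{b\to a}V_b\qquad\text{for distinct }u,v\in V_a .
\]
They are all distinct, because $V_a$ is the only block that $e_{a,uv}$ meets without containing it.

\begin{example}
Let $D$ have two elements $a,b$, and consider a prefix with $s$ vertices from each block. Without arcs, $G(D,s)$ consists of two disjoint complete graphs and the prefix has $2^{2s}$ states. With the single arc $a\to b$, a zero in $V_a$ removes all hyperedges of $b$ from the state, and only $2^{s+1}-1$ states remain. Overlaps are thus expensive only between nonadjacent elements.
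\end{example}

\begin{lemma}\label{lem:transfer}
\leavevmode
\begin{itemize}
\item[(a)] If some layout of $D$ has $\alpha(\tau)\le\bar\alpha$ and $\kappa(\tau)\le\bar\kappa$ for all $\tau$, then $\VAW(G(D,s))\le\bar\kappa\,(|D|\,2^{s+1})^{\bar\alpha}$.
\item[(b)] If every layout of $D$ has $\alpha(\tau)\ge h$ for some $\tau$, then $\VAW(G(D,s))\ge2^{sh}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) List the blocks one after another, by nondecreasing $\lo$. Let $U$ be a nonempty prefix, and let $\tau$ be the value of $\lo$ for the block of its last vertex. Every block that meets $U$ has $\lo\le\tau$, and every block with $\lo<\tau$ lies in $U$. If $\hi(a)<\tau$, then $a$ and all its in-neighbors have $\lo<\tau$, so all hyperedges of $a$ lie in $U$. Only elements with $\hi\ge\tau$ can therefore have active hyperedges.

Let $Z\subseteq U$ be the zero set of an assignment, and let $\bar Z$ be the set of elements whose blocks meet $Z$. Consider $a$ with $\hi(a)\ge\tau$. If $a\in\Out_\tau(\bar Z)$, then $Z$ meets all hyperedges of $a$. Otherwise, $Z$ meets $e_{a,uv}$ exactly when it meets $\{u,v\}$. The state is thus determined by $\Out_\tau(\bar Z)$ together with the pairs $(a,Z\cap V_a)$ for $a$ in
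\[
C=\{a\in\bar Z:\ \hi(a)\ge\tau\}\setminus\Out_\tau(\bar Z).
\]
All intervals of elements of $C$ contain $\tau$. An arc between two such elements would be live and would put its head in $\Out_\tau(\bar Z)$. So they are pairwise nonadjacent, and $|C|\le\bar\alpha$. Padding the list to length $\bar\alpha$ with pairs $(a,\emptyset)$ gives the bound.

(b) Take any vertex order. Let $v_a$ be the last vertex of $V_a$, and let $t_a$ be its position. Let $\lo(a)$ be the position of the second-to-last vertex of $V_a$, and set
\[
\hi(a)=\max\{t_b:\ b=a\text{ or }b\to a\}-1 .
\]
Since $\lo(b)\le t_b-1$ for all $b$, this is a layout. Hence there is a set $C$ of $h$ pairwise nonadjacent elements whose intervals share a point $t$, which can be taken to be an integer. For $a\in C$ and $u\in V_a\setminus\{v_a\}$, we have $u\in U_t$ because $t\ge\lo(a)$, and $e_{a,uv_a}\not\subseteq U_t$ because $t\le\hi(a)$. As there are no arcs within $C$, the $sh$ incidences $(u,e_{a,uv_a})$ form an induced matching. Lemma~\ref{lem:nu}(c,d) completes the proof.
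\end{proof}

\subsection{A digraph for satisfiability}\label{subsec:gadget}

We use formulas $\varphi$ with $m$ clauses in which each clause is an ordered triple of literals, possibly with repetitions, no clause contains complementary literals, and each variable occurs at most nine times. Every 3-CNF formula can be brought to this form with a linear increase in size: replace the occurrences of each repeated variable by fresh variables joined in a cycle of implications~\cite{Tovey}, and fill short clauses by repeating a literal. Satisfiability of such formulas is therefore NP-hard. Moreover, ETH implies that 3-SAT cannot be solved in time subexponential in the number of clauses~\cite{IPZ}, so it excludes time $2^{o(m)}$ for our formulas.

The \emph{occurrence} $(i,\ell)$ is the $\ell$-th literal of clause $i$, for $\ell\in\{1,2,3\}$. A \emph{conflict} is a pair $\gamma=((i,\ell),(i',\ell'))$ of complementary occurrences with $i<i'$. The digraph $D_\varphi$ has two kinds of elements, \emph{jobs} and \emph{wires}, and each element has a \emph{home} in $\{1,\dots,m\}$. Clause $i$ contributes four jobs $J_{i,0},\dots,J_{i,3}$ and two wires $f_i,g_i$, all with home $i$. A conflict $\gamma$ as above contributes a wire $p_\gamma$ with home $i$ and a wire $q_\gamma$ with home $i'$. The arcs are:
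\begin{itemize}
\item[(A1)] $a\to b$ whenever the home of $a$ is smaller than the home of $b$;
\item[(A2)] $f_i\to J_{i,0}$, \ $f_i\to J_{i,2}$, \ $J_{i,1}\to g_i$, \ $J_{i,3}\to g_i$, \ and $g_i\to f_i$;
\item[(A3)] $p_\gamma\to J_{i,h}$ for $h\ge\ell$, \ and $J_{i',h}\to q_\gamma$ for $h<\ell'$;
\item[(A4)] $q_\gamma\to p_\gamma$.
\end{itemize}
Each home has at most $6+3\cdot8=30$ elements, so $|D_\varphi|\le\mu:=30m$. By (A1), a set of pairwise nonadjacent elements lies in one home and has size at most $30$.

Call a layout of $D_\varphi$ \emph{clean} if the interval of each job is disjoint from the intervals of all other elements that are not adjacent to it.

\begin{lemma}\label{lem:sound}
If $D_\varphi$ has a clean layout, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Write $a\prec b$ if $\hi(a)<\lo(b)$. This relation is transitive, and an arc $b\to a$ excludes $a\prec b$. For jobs $J\prec J'$ and a wire $a$, we have two rules:
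\begin{itemize}
\item[(R1)] if $a\to J$ and $a$ is not adjacent to $J'$, then $a\prec J'$;
\item[(R2)] if $J'\to a$ and $a$ is not adjacent to $J$, then $J\prec a$.
\end{itemize}
Indeed, in (R1) the intervals of $a$ and $J'$ are disjoint and $\lo(a)\le\hi(J)<\lo(J')$. Rule (R2) is symmetric.

The four jobs of a clause are pairwise nonadjacent, so $\prec$ orders them linearly. Call $(i,\ell)$ \emph{selected} if $J_{i,\ell}\prec J_{i,\ell-1}$. If clause $i$ had no selected occurrence, then $J_{i,0}\prec J_{i,1}\prec J_{i,2}\prec J_{i,3}$. The two rules would give $f_i\prec J_{i,1}\prec J_{i,2}\prec g_i$, contradicting $g_i\to f_i$.

Suppose that both occurrences of a conflict $\gamma=((i,\ell),(i',\ell'))$ are selected. Then (R1) gives $p_\gamma\prec J_{i,\ell-1}$, and (R2) gives $J_{i',\ell'}\prec q_\gamma$. With (A1), we obtain
\[
\hi(p_\gamma)<\lo(J_{i,\ell-1})\le\hi(J_{i',\ell'})<\lo(q_\gamma),
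\]
contradicting (A4). All selected literals can thus be made true simultaneously, and this satisfies $\varphi$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\varphi$ is satisfiable, then $D_\varphi$ has a clean layout in which the jobs are distinct odd integer points, the wires have even integer endpoints, and $\kappa(\tau)\le\mu^{13}$ for all $\tau$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment and a true occurrence $(i,\ell_i)$ in each clause. The \emph{window} of home $i$ is $[10i,10i+8]$. Place the elements of clause $i$ as follows, with coordinates relative to $10i$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\ell_i$ & Jobs at $1,3,5,7$ & $f_i$ & $g_i$\\
\midrule
1 & $J_{i,1},\,J_{i,0},\,J_{i,2},\,J_{i,3}$ & $[2,6]$ & $[6,8]$\\
2 & $J_{i,0},\,J_{i,2},\,J_{i,1},\,J_{i,3}$ & $[0,4]$ & $[4,8]$\\
3 & $J_{i,0},\,J_{i,1},\,J_{i,3},\,J_{i,2}$ & $[0,2]$ & $[2,6]$\\
\bottomrule
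\end{tabular}
\end{center}
In each row the arcs (A2) are respected, and $f_i$ and $g_i$ contain only jobs adjacent to them. For $\ell\ne\ell_i$, the jobs of clause $i$ to the left of $10i+2\ell$ are exactly the $J_{i,h}$ with $h<\ell$.

For a conflict $\gamma=((i,\ell),(i',\ell'))$, we cannot have both $\ell=\ell_i$ and $\ell'=\ell_{i'}$. Use the intervals
\[
\begin{array}{lll}
p_\gamma:\ [10i+2\ell,\ 10i'+8], & q_\gamma:\ \{10i'+8\} & \text{if }\ell\ne\ell_i,\\[2pt]
p_\gamma:\ \{10i\}, & q_\gamma:\ [10i,\ 10i'+2\ell'] & \text{otherwise.}
\end{array}
\]
In both cases (A3) and (A4) are respected, and each of the two wires is adjacent to all jobs of its own home that it contains. Every interval meets the window of its home, so (A1) is respected. Elements with different homes are adjacent, so the layout is clean.

It remains to bound $\kappa(\tau)$. The contribution of (A1) to $\Out_\tau(Z)$ depends only on the smallest home of an element of $Z$ with $\lo\le\tau$, if there is one. This leaves at most $m+1$ possibilities. An arc of type (A2) or (A3) is live only within the window of the common home of its ends. An arc of type (A4) is live at a single point, which lies in the window of one of its ends. Hence, at any $\tau$, the live arcs of these three types have at most $60$ heads. It follows that $\kappa(\tau)\le2^{60}(m+1)\le(30m)^{13}$.
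\end{proof}

\subsection{Gap amplification and the lower bound}

Let $D_0$ be a single element. For $d\ge1$, obtain $D_d$ from $D_\varphi$ by replacing each job with a copy of $D_{d-1}$. Formally, let $\pi$ map the elements of each copy to the job they replace, and each wire of $D_\varphi$ to itself. The arcs of $D_d$ are the arcs inside the copies and the \emph{inherited} arcs $a\to b$ with $\pi(a)\to\pi(b)$ in $D_\varphi$. Then $|D_d|\le\mu^d$.

\begin{lemma}\label{lem:amplify}
If $\varphi$ is satisfiable, then $D_d$ has a layout with $\alpha(\tau)\le30$ and $\kappa(\tau)\le\mu^{13d}$ for all $\tau$. Otherwise, every layout of $D_d$ has $\alpha(\tau)\ge d+1$ for some $\tau$.
\end{lemma}

\begin{proof}
Both claims are clear for $d=0$, and we use induction on $d$.

Let $\varphi$ be satisfiable, and start from the layout of Lemma~\ref{lem:complete}. For a job at the point $x$, place the layout of $D_{d-1}$ inside $[x-\frac12,x+\frac12]$ by an increasing affine map. The position of a job is at distance at least one from every endpoint of any other element. Therefore the inherited arcs are respected.

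Suppose that $|\tau-x|\le\frac12$, where $x$ is the position of a job $J$. An element whose interval contains $\tau$ either belongs to the copy at $J$ or is a wire of $D_\varphi$ that contains $x$. By cleanness, such a wire is adjacent to the entire copy. A pairwise nonadjacent set of these elements therefore lies in the copy or consists of wires of $D_\varphi$. In both cases it has size at most $30$.

To bound $\kappa(\tau)$, we may assume that all elements of $Z$ have $\lo\le\tau$. Note that $\lo(a)\le\tau$ implies $\lo(\pi(a))\le x$, and that $\hi(b)\ge\tau$ implies $\hi(\pi(b))\ge x$. So the inherited arcs contribute to $\Out_\tau(Z)$ the set
\[
\{b:\ \hi(b)\ge\tau,\ \pi(b)\in\Out_x(\pi(Z))\},
\]
where $\Out_x$ refers to the layout of $D_\varphi$. There are at most $\mu^{13}$ such sets. The arcs inside the copy at $J$ contribute one of at most $\mu^{13(d-1)}$ sets, and no arc inside another copy is live. Thus $\kappa(\tau)\le\mu^{13d}$. If $\tau$ is farther than $\frac12$ from all jobs, the same arguments apply with $x=\tau$ and with no contribution from inside a copy.

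Now let $\varphi$ be unsatisfiable, and take any layout of $D_d$. By induction, each copy contains $d$ pairwise nonadjacent elements whose intervals have a nonempty intersection. Give this intersection to the corresponding job, and keep the intervals of the wires of $D_\varphi$. The left endpoint of a job is then $\lo(a)$ for some $a$ in its copy, and the right endpoint is $\hi(b)$ for some $b$ in its copy. By the inherited arcs, we have a layout of $D_\varphi$. It is not clean, by Lemma~\ref{lem:sound}. So some job $J$ shares a point $\tau$ with another element $y$ that is not adjacent to it. Take the $d$ chosen elements of $J$, and add $y$ if it is a wire, or one of its chosen elements if it is a job. This shows that $\alpha(\tau)\ge d+1$.
\end{proof}

For $K\ge1$, possibly depending on $N$, let $\Gap(K)$ be the problem of distinguishing hypergraphs with $\VAW(G)\le N$ from hypergraphs with $\VAW(G)>N^K$.

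\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{itemize}
\item[(a)] For every fixed integer $K\ge1$, $\Gap(K)$ is NP-hard.
\item[(b)] Under ETH, for every fixed integer $K\ge1$, $\Gap(K)$ cannot be solved in time $2^{O(N^{c/K})}$.
\item[(c)] Under ETH, if $K=o(\log N/\log\log N)$, then $\Gap(K)$ cannot be solved in quasi-polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
Given $\varphi$ and $d\ge1$, let $s=\lceil d\log\mu\rceil\ge5$. The hypergraph $G(D_d,s)$ has at most $2^s(s+1)^2$ vertices and hyperedges in total. Add isolated vertices, which do not change VAW, to obtain a hypergraph $G$ with $N=2^{80s}$. This takes time polynomial in $N$. By Lemmas~\ref{lem:transfer} and~\ref{lem:amplify},
\[
\begin{array}{ll}
\VAW(G)\le2^{13s}\,(2^{2s+1})^{30}=2^{73s+30}\le N&\text{if $\varphi$ is satisfiable,}\\[3pt]
\VAW(G)\ge2^{s(d+1)}>N^{d/80}&\text{otherwise.}
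\end{array}
\]

For (a) and (b), take $d=80K$. Then $N=O(m^{6400K})$ for fixed $K$, which proves (a). With $c=1/12800$, an algorithm as in (b) would decide satisfiability in time $2^{O(\sqrt m)}$.

For (c), suppose that $\Gap(K)$ can be solved in time $2^{O(\log^rN)}$ with $r\ge1$. Take $d=\lceil m^{1/(2r)}\rceil$. Then $\log N=\Theta(d\log m)$ and $\log\log N=\Theta(\log m)$, so $d=\Theta(\log N/\log\log N)$, with constants depending on $r$. Hence $d/80\ge K(N)$ for large $m$. We would decide satisfiability in time $2^{O(\sqrt m\log^rm)}$, contrary to ETH.
\end{proof}

An algorithm that returns an order of width at most $N^K$ whenever $\VAW(G)\le N$ also solves $\Gap(K)$. We run it within its time bound, and then build the compact DD for the returned order, stopping if a layer exceeds $N^K$ nodes. This adds time $N^{O(K)}$, so all three lower bounds apply to finding orders. Since a polynomial-time algorithm can only output a diagram of polynomial width, we obtain the following limit on Theorem~1 of~\cite{CC}.

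\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm builds a compact DD, under a vertex order of its own choice, for every hypergraph with $\VAW(G)\le|V|+|E|$.
\end{corollary}

\section{A matching algorithm for vertex orders}\label{sec:upper}

We now show that the lower bounds are tight. The algorithm cuts the incidence graph into small pieces and recurses, as in classical approximations of pathwidth~\cite{BGHK}. The main task is to make many nested cuts at once, while losing only a constant factor in the logarithm of the width. We do so by guessing part of each cut and rounding a linear relaxation for the rest. Dallard et al.~\cite{DFGKM} combine branching and rounding in a similar way to find undirected separators of small independence number.

\subsection{Schedules of the incidence graph}

Let $Y\subseteq V\cup E$. The \emph{components} of a node set are those of the subgraph that it induces in the incidence graph. A set $S\subseteq Y$ is an \emph{ideal} of $Y$ if $e\in S$ implies $v\in S$ for every incidence $(v,e)$ inside $Y$. Such an incidence \emph{crosses} $S$ if $v\in S$ and $e\notin S$. The \emph{cost} of $S$ is
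\[
w_Y(S)=\nu(S,Y\setminus S).
\]
A \emph{schedule} of $Y$ is an ordering of $Y$ whose prefixes are all ideals. Its cost is the largest cost of a prefix.

\begin{lemma}\label{lem:schedules}
\leavevmode
\begin{itemize}
\item[(a)] Every $Y\subseteq V\cup E$ has a schedule of cost at most $2\VAW(G)$.
\item[(b)] A schedule of $V\cup E$ of cost $w$ induces a vertex order of width at most $w$.
\item[(c)] If $S,S'$ are ideals of $Y$, then so is $S\cup S'$, and $w_Y(S\cup S')\le w_Y(S)\,w_Y(S')$.
\item[(d)] If $S\subseteq S'$ are ideals of $Y$ and $T$ is an ideal of $S'\setminus S$, then $S\cup T$ is an ideal of $Y$, and $w_Y(S\cup T)\le w_Y(S)\,w_Y(S')\,w_{S'\setminus S}(T)$.
\item[(e)] Concatenating schedules of the components of $Y$ gives a schedule of $Y$ whose cost is the largest of their costs.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:nu} throughout. For (a), take an optimal vertex order, and insert each hyperedge after its last vertex and before the next vertex. A prefix with vertex set $U_i$ contains all hyperedges inside $U_{i-1}$. Its cost is therefore at most twice the number of states of $U_{i-1}$. Restricting the schedule to $Y$ does not increase its cost. For (b), a prefix with vertex set $U_i$ omits every hyperedge not contained in $U_i$, so its cost is at least the number of states of $U_i$.

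In (c) and (d), the ideal property follows from the definition. The bound in (c) is submultiplicativity in the first argument followed by monotonicity. For (d), we similarly have
\[
w_Y(S\cup T)\le\nu(S,Y\setminus S)\;\nu(T,Y\setminus S')\;\nu\big(T,(S'\setminus S)\setminus T\big),
\]
and $T\subseteq S'$. In (e), all incidences that cross a prefix lie in one component.
\end{proof}

\subsection{A short list of frames}

Fix $Y$ with $n=|Y|\ge2$, and integers $k\ge1$ and $L\ge2$. A \emph{frame} is a pair $(A,B)$ with $A\subseteq B\subseteq Y$ such that every component of $B\setminus A$ has at most $n/L$ nodes. An ideal $S$ \emph{fits} the frame if it is the union of $A$ and some components of $B\setminus A$. In this case no incidence joins $S\setminus A$ to $B\setminus S$, and Lemma~\ref{lem:nu}(b) gives
\begin{equation}\label{eq:frame}
w_Y(S)\le\nu(A,Y\setminus S)\;\nu(S,Y\setminus B).
\end{equation}
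Each factor has one argument that does not depend on $S$. This is what will make rounding possible.

There may be exponentially many cheap ideals, but few frames suffice to cover them all. The proof separates high and low degrees, as in the clique versus stable set protocol of Yannakakis~\cite{Yannakakis} and in the independence containers of Chudnovsky, E~S, and Lokshtanov~\cite{CEL}.

\begin{lemma}\label{lem:frames}
In time $2^{O(L+k\log^2n)}$ one can compute a list of frames such that every ideal $S$ with $w_Y(S)\le2^k$ fits a frame of the list.
\end{lemma}

\begin{proof}
We describe a polynomial-time procedure that finds a frame for $S$ from $O(L+k\log^2n)$ bits of advice. The list is obtained by running it on all strings of this length and keeping the outputs that are frames.

The procedure maintains sets $A\subseteq S\subseteq B$ and a set $T$ of incidences inside $B\setminus A$. The invariant is that $T$ contains every incidence inside $B\setminus A$ that crosses $S$. Initially $A=\emptyset$, $B=Y$, and $T$ consists of all incidences inside $Y$. Whenever a node leaves $B\setminus A$, its incidences are deleted from $T$.

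A node of $Y$ \emph{sees} an incidence if it is adjacent to one of its ends. At the start of a step, let $t=|T|$, and call a node \emph{heavy} if it sees at least $t/(4k)$ members of $T$. While $t>0$, the advice indicates which of two cases applies.

\emph{Case 1: some heavy hyperedge is in $S$, or some heavy vertex is outside $S$.} The advice names such a node. If it is a hyperedge, all its neighbors in $Y$ belong to $S$, and we add them to $A$. If it is a vertex, none of its neighbors belongs to $S$, and we remove them from $B$. In either situation, at least $t/(4k)$ incidences leave $T$.

\emph{Case 2: all heavy vertices are in $S$, and all heavy hyperedges are outside $S$.} Add the former to $A$, and remove the latter from $B$. No remaining member of $T$ has a heavy end. The advice names an inclusion-maximal induced matching $M$ among the remaining members of $T$ that cross $S$. By Lemma~\ref{lem:nu}(c), $|M|\le k$. By maximality, every remaining member of $T$ that crosses $S$ is seen by an end of $M$. So we may delete from $T$ all incidences not seen by an end of $M$. At most $2k\cdot t/(4k)=t/2$ incidences remain.

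Initially $|T|\le n^2$. Hence Case~1 occurs $O(k\log n)$ times and uses $O(\log n)$ bits each time. Case~2 occurs $O(\log n)$ times and uses $O(k\log n)$ bits each time.

When $T=\emptyset$, no incidence inside $B\setminus A$ crosses $S$. Since $S$ is an ideal, every component of $B\setminus A$ is then contained in $S$ or disjoint from it. Fewer than $L$ components have more than $n/L$ nodes. For each of them, one more bit tells us whether to add it to $A$ or to remove it from $B$. The result is a frame that $S$ fits.
\end{proof}

\subsection{Entropy cuts and simultaneous rounding}

To control the two factors in~\eqref{eq:frame} by linear inequalities, we use the chain-rule argument from the proof of Shearer's entropy inequality~\cite{CGFS}. For weights $\lambda$, write $\lambda(F)=\sum_{e\in F}\lambda_e$.

\begin{lemma}\label{lem:entropy}
Let $X\subseteq Y\cap V$ and $F\subseteq Y\cap E$ satisfy $\nu(X,F)>2^\beta$, where $\beta\ge1$ is an integer. In time polynomial in $n$ and $2^\beta$, one can compute $\lambda\in[0,1]^F$, with entries that are multiples of $1/(2n)$, such that
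\[
\lambda(F)\ge\beta-1\qquad\text{and}\qquad\lambda(F')\le\log\nu(X,F')\quad\text{for all }F'\subseteq F.
\]
The same holds with the roles of $X$ and $F$ exchanged.
\end{lemma}

\begin{proof}
Add hyperedges of $F$ one at a time until the resulting set $F_0$ has $\nu(X,F_0)>2^\beta$. Then $\nu(X,F_0)\le2^{\beta+1}$, so we can list the family $\{\Gamma(Z)\cap F_0:Z\subseteq X\}$. Let $\xi$ be the indicator vector of a uniformly random member of this family. For $e\in F_0$, let $h_e\in[0,1]$ be the entropy of $\xi_e$ conditioned on the earlier coordinates. Set $h_e=0$ on $F\setminus F_0$.

The chain rule gives $h(F)=\log\nu(X,F_0)>\beta$. Conditioning does not increase entropy, so $h(F')$ is at most the entropy of $(\xi_e)_{e\in F'\cap F_0}$. This vector takes at most $\nu(X,F')$ values, and so $h(F')\le\log\nu(X,F')$. Finally, compute each $h_e$ within $1/(4n)$, and choose a nonnegative multiple $\lambda_e$ of $1/(2n)$ in $[h_e-1/n,\,h_e]$. The symmetric statement follows from Lemma~\ref{lem:nu}(a).
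\end{proof}

Assume that $n\ge L$. Given frames $(A_j,B_j)$ for $1\le j<L$, put $A_0=B_0=\emptyset$ and $A_L=B_L=Y$. Let $Q$ be the polytope in the variables $x_j(y)\in[0,1]$, for $0\le j\le L$ and $y\in Y$, defined by
\begin{subequations}\label{eq:Q}
\begin{align}
&x_j=1\text{ on }A_j,\qquad x_j=0\text{ on }Y\setminus B_j,\label{eq:fix}\\
&x_j\text{ is constant on each component of }B_j\setminus A_j,\label{eq:const}\\
&x_j(e)\le x_j(v)\quad\text{for each incidence $(v,e)$ inside }Y,\label{eq:ideal}\\
&x_{j-1}(y)\le x_j(y)\quad\text{for }j\ge1\text{ and }y\in Y,\label{eq:nest}\\
&\textstyle\sum_{y\in Y}x_j(y)=\lfloor jn/L\rfloor.\label{eq:size}
\end{align}
\end{subequations}
For $x\in Q$ and $\theta\in\{\frac13,\frac23\}$, let $S_j^\theta=\{y:x_j(y)\ge\theta\}$. By \eqref{eq:fix}--\eqref{eq:ideal}, this is an ideal that fits $(A_j,B_j)$. Algorithm~\ref{alg:split} either accepts these ideals or adds an inequality that cuts off $x$, following the round-or-cut method~\cite{CFLP}.

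\begin{algorithm}[t]
\caption{\textsc{Split}$(Y,k,L)$}\label{alg:split}
\begin{algorithmic}[1]
\State Set $\beta\gets3k+4$ and compute the list of Lemma~\ref{lem:frames}
\For{each choice of $(A_1,B_1),\dots,(A_{L-1},B_{L-1})$ from the list}
  \State Let $Q$ be the polytope \eqref{eq:Q}
  \While{$Q\ne\emptyset$}
    \State Let $x$ be the point of $Q$ of least Euclidean norm, and form the sets $S_j^\theta$
    \If{$\nu(A_j,Y\setminus S_j^\theta)>2^\beta$ for some $j,\theta$}
      \State Apply Lemma~\ref{lem:entropy} to this pair to obtain $\lambda$ on $F=(Y\setminus S_j^\theta)\cap E$
      \State Add $\sum_{e\in F}\lambda_e(1-x_j(e))\le k$ to $Q$\label{line:cutE}
    \ElsIf{$\nu(S_j^\theta,Y\setminus B_j)>2^\beta$ for some $j,\theta$}
      \State Apply Lemma~\ref{lem:entropy} to this pair to obtain $\lambda$ on $X=S_j^\theta\cap V$
      \State Add $\sum_{v\in X}\lambda_vx_j(v)\le k$ to $Q$\label{line:cutV}
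    \Else
      \State \Return $R_0=\emptyset$, and $R_{2j-1}=S_{j-1}^{1/3}\cup S_j^{2/3}$, $R_{2j}=S_j^{1/3}$ for $1\le j\le L$
    \EndIf
  \EndWhile
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:split}
Algorithm~\ref{alg:split} runs in time $2^{O(L^2+Lk\log^2n)}$, and it does not fail if $Y$ has a schedule of cost at most $2^k$. Whenever it does not fail, it returns ideals $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_{2L}=Y$ such that, for $1\le i\le2L$,
\begin{itemize}
\item[(a)] $w_Y(R_{i-1})\,w_Y(R_i)\le2^{42k}$, and
\item[(b)] every component of $R_i\setminus R_{i-1}$ has at most $6n/L$ nodes.
\end{itemize}
\end{proposition}

\begin{proof}
We first check the output. The sets are nested by~\eqref{eq:nest}. Since neither test found a value above $2^\beta$, inequality~\eqref{eq:frame} gives $w_Y(S_j^\theta)\le2^{2\beta}$. Thus $R_i$ has cost at most $2^{2\beta}$ for even $i$, and at most $2^{4\beta}$ for odd $i$ by Lemma~\ref{lem:schedules}(c). As $\beta\le7k$, part (a) follows.

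Every $y\in R_{2j-1}\setminus R_{2j-2}$ has $x_j(y)-x_{j-1}(y)>\frac13$. By \eqref{eq:nest} and~\eqref{eq:size}, there are at most $3\lceil n/L\rceil\le6n/L$ such nodes. Every $y\in R_{2j}\setminus R_{2j-1}$ has $\frac13\le x_j(y)<\frac23$. This difference is therefore contained in $B_j\setminus A_j$, whose components have at most $n/L$ nodes. This proves (b).

Next, we bound the running time. In line~\ref{line:cutE} we have $1-x_j(e)>\frac13$ on $F$, and in line~\ref{line:cutV} we have $x_j(v)\ge\frac13$ on $X$. In both cases the left-hand side at the current point $x$ is at least $(\beta-1)/3=k+1$. Since $\|\lambda\|^2\le n$, the next point $x'$, if there is one, satisfies $\|x'-x\|^2\ge1/n$. The point $x$ has least norm in a convex set that contains $x'$, so
\[
\|x'\|^2\ge\|x\|^2+\|x'-x\|^2\ge\|x\|^2+1/n .
\]
Squared norms are at most $(L+1)n$. Hence the inner loop has $O(Ln^2)$ iterations. Each iteration takes time polynomial in $n$ and $2^k$, because convex quadratic programs with rational data are solvable in polynomial time~\cite{KTK}. There are $2^{O(L^2+Lk\log^2n)}$ choices of frames.

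Finally, suppose that $Y$ has a schedule of cost at most $2^k$, and let $S_j$ be its prefix of length $\lfloor jn/L\rfloor$. By Lemma~\ref{lem:frames}, there is a choice of frames such that each $S_j$ fits $(A_j,B_j)$. For this choice, the indicator vectors of the sets $S_j$ satisfy~\eqref{eq:Q}. They also satisfy all added inequalities, since $A_j\subseteq S_j\subseteq B_j$ and Lemma~\ref{lem:entropy} give
\[
\lambda(F\setminus S_j)\le\log\nu(A_j,F\setminus S_j)\le k,
\qquad
\lambda(X\cap S_j)\le\log\nu(X\cap S_j,Y\setminus B_j)\le k .
\]
So $Q$ never becomes empty for this choice, and the algorithm does not fail.
\end{proof}

\subsection{The time--width trade-off}

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that, given a hypergraph $G$ and an integer $K\ge1$, returns a vertex order $\sigma$ with $W(\sigma)\le\VAW(G)^{255K}$ in time
\[
2^{O\left(N^{1/K}\,\log^2N\,\log\VAW(G)\right)}.
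\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $L=\lceil6N^{1/(2K)}\rceil$. For a given $k$, we schedule a set $Y$ recursively, starting from $Y=V\cup E$. If $|Y|<L$, we try all orderings, and fail if none is a schedule of cost at most $2^k$. Otherwise, we run Algorithm~\ref{alg:split}, schedule each component of each difference $R_i\setminus R_{i-1}$ recursively, and concatenate these schedules in increasing order of $i$. A failure in any call ends the attempt.

By Proposition~\ref{prop:split}(b), each level of the recursion divides the size by at least $N^{1/(2K)}$. So every branch has at most $2K$ splits. By Lemma~\ref{lem:schedules}(d,e) and Proposition~\ref{prop:split}(a), each concatenation is a schedule whose cost is at most $2^{42k}$ times the largest cost of its parts. A successful attempt therefore yields a schedule of cost at most $2^{84Kk+k}\le2^{85Kk}$.

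We try $k=1,2,\dots$ until an attempt succeeds. By Lemma~\ref{lem:schedules}(a) and Proposition~\ref{prop:split}, this happens for some
\[
k\le\lceil\log(2\VAW(G))\rceil\le3\log\VAW(G).
\]
Lemma~\ref{lem:schedules}(b) then gives the claimed width. The sets visited in one attempt are distinct and form a laminar family, so there are at most $2N$ of them. Each takes time $2^{O(L^2+Lk\log^2N)}$, and $L^2=O(N^{1/K})$.
\end{proof}

\begin{corollary}\label{cor:class}
Let $\mathcal H$ be a class of hypergraphs with $\VAW(G)\le N^{O(1)}$. Given $G\in\mathcal H$ and no vertex order, one can:
\begin{itemize}
\item[(a)] for every fixed $\varepsilon\in(0,1)$, build a compact DD of width $N^{O(1/\varepsilon)}$ in time $2^{O(N^\varepsilon)}$;
\item[(b)] build a compact DD of width $N^{O(\log N/\log\log N)}$ in time $2^{O(\log^4N)}$;
\item[(c)] solve problem~\eqref{eq:bpo} with $2^{O(\log^3N)}$ arithmetic operations.
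\end{itemize}
Under ETH, for the class with $\VAW(G)\le N$, the exponent of the width in (a) cannot be reduced to $o(1/\varepsilon)$ as $\varepsilon\to0$, and that in (b) cannot be reduced to $o(\log N/\log\log N)$ in any quasi-polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $K=\lceil2/\varepsilon\rceil$, $K=\lceil\log N/\log\log N\rceil$, and $K=\lceil\log N\rceil$, respectively, and build the diagram. For (c), an optimal solution is a shortest root--terminal path, where each arc is charged the costs of the vertex and hyperedges that it sets to one~\cite[Section~3.2]{CC}. The last statement follows from Theorem~\ref{thm:lower}(b,c) and the remark after its proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined how far the existence of a narrow compact DD can be turned into a construction. For hypergraphs of linear VAW, no polynomial-time algorithm guarantees polynomial width unless $\mathrm P=\mathrm{NP}$. Under ETH, the trade-off between time and width is now known up to constants in the exponents, both for quasi-polynomial time and for time $2^{O(N^\varepsilon)}$. The two proofs explain the trade-off in the same way. A bounded amount of work on one scale costs a constant power of the optimal width, and the hard instances force such a loss on each of their scales. The algorithm also makes the extended formulation and the target cuts of~\cite{CC} available in quasi-polynomial time for all hypergraphs of polynomial VAW.

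The results have limitations. The constants are not optimized, and the algorithm is not meant for computation. The hard instances have hyperedges of unbounded size, and the lower bounds apply only to the compact encoding with a single vertex order. They leave open whether a different method solves BPO in polynomial time on hypergraphs of polynomial VAW. We also do not know whether the width in Corollary~\ref{cor:class}(b) can be guaranteed by an order found in polynomial time, or whether an order of constant width can be found in polynomial time when VAW is constant.

\end{document}
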